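# Sharp bounds on estimation error for meta-learning in finite environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner that is tested on a task it has not trained on can use its training data to rule tasks out. The lower bounds of Lucas et al. (2020) limit this benefit, but they have no matching upper bounds. We determine its worst-case size. Suppose an environment has $J$ tasks, and the learner sees $n$ samples from each of $M$ training tasks and $k$ samples from a novel task. The difficulty is governed by $N=J-Mn/(n+k)$. For meta linear regression in dimension $d$, the worst-case minimax risk has order $\sigma^2\min\{d,\log N\}/k$ for all parameter values. For orthogonal designs we also find the exact constant as $N\to\infty$. The earlier bound can be smaller by a factor of order $J/\log J$, which is exponential in $d$. Our lower bound connects the hard tasks by paths of intermediate tasks. Our upper bound follows from an information inequality that holds for every finite family of distributions.

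## 1 Introduction

Meta-learning algorithms are usually evaluated on tasks that were held out from training. Few-shot benchmarks, for example, split a finite collection of classes into disjoint training and test parts. Even when the tasks share no structure, the training data then say something about the novel task, because it must be one of those that remain.

Lucas, Ren, Kameni, Pitassi and Zemel (2020) derived minimax lower bounds from this setup. For meta linear regression they obtained a bound of order
$$\frac{d\sigma^2}{k+2^{-d}Mn}, \tag{1}$$
using an environment of about $2^d$ tasks. This suggests that $2^d$ training samples are worth one novel sample. They suspected that the decay of their bounds with the amount of training data reflects the proof technique, and left sharper bounds open.

In this work we find how far the bounds for this setup can be raised. The answer depends on the *effective number of remaining tasks*,
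$$N=J-M\,\frac{n}{n+k}. \tag{2}$$
Informally, each training task removes a fraction $n/(n+k)$ of one candidate, and the risk depends only logarithmically on what is left. Suppose that all but one of $2^d$ tasks are observed. Bound (1) is halved at about $n=k$. The true worst-case risk keeps its order even at $n=2^{0.99d}k$.

Our contributions are as follows.

- We give a lower bound based on *path packings*, which allows the training tasks to be far apart (Theorem 1).
- We prove that in every environment the novel samples carry at most $\log N+O(\log(1+\log N))$ nats about the novel task, given the training data (Theorem 2). The leading term is attained.
- We determine the worst-case risk of meta linear regression up to constants for all $d,J,M,n,k$. For orthogonal designs it equals $(1+o(1))\,\sigma^2d(1-N^{-2/d})/k$ as $N\to\infty$ (Theorems 3 and 4).
- We show that hiding which training samples share a task can cost a factor $\log J$, although the earlier lower bounds for the two sampling schemes agree (Proposition 1).

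## 2 Related work

The closest work is Lucas et al. (2020), whose finite-environment experiment we adopt. Other minimax results for meta-learning assume shared structure, such as a Gaussian task distribution (Konobeev et al., 2021) or a common subspace (Tripuraneni et al., 2021; Cai et al., 2026). Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adapting to sources of unknown quality. These works do not address the information supplied by the tasks being distinct.

Training data from distinct tasks in random order form a permutation mixture. Han and Niles-Weed (2024) and Liang and Han (2025) compare such mixtures with product measures. Theorem 1.6 of the former bounds the squared total variation between two mixtures that differ in one component by $O(1/J)$. Its constant grows with the $\chi^2$ diameter and capacity of the family. For Gaussian tasks with parameter diameter $\Delta$, that bound is vacuous once $n\Delta^2/\sigma^2$ exceeds $\log J$. Our hard instances take this quantity up to order $J$.

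Detecting a missing point also arises in the study of perturbed lattices. Holroyd and Soo (2013) detect a deletion using linear statistics. Peres and Sly (2014) hide one by shifting points along a path. We borrow both ideas. Those papers ask whether two measures on infinite configurations are singular, whereas we need finite-sample bounds that hold uniformly over all families of distributions.

Our upper bound also uses tests between Hellinger-separated distributions (Birgé, 1983) and the passage from mutual information to risk (Yang and Barron, 1999). Lemma 2 is a weak form of a contraction bound of Ordentlich and Polyanskiy (2022). The sharp lower bound uses random Gaussian codes, whose estimation error was studied by Merhav et al. (2010), and a Jensen step from Yassaee et al. (2013).

## 3 Novel task risk in a finite environment

An *environment* is a known set $\mathcal J=\{P_1,\dots,P_J\}$ of distinct distributions. Fix $1\le M<J$ and $n,k\ge1$. An *assignment* is an unknown injective map $\pi:[M+1]\to[J]$, and $Y=\pi_{M+1}$ is the novel task. The learner observes independent data
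$$W_i\sim P_{\pi_i}^n\quad(i\le M),\qquad Z\sim P_Y^k .$$
We write $W=(W_1,\dots,W_M)$. Given a parameter map $P\mapsto\theta_P$, a metric $\rho$ and a non-decreasing $\psi\ge0$, the minimax risk is
$$R^*(\mathcal J)=\inf_{\hat\theta}\max_\pi\ \mathbb E\,\psi\big(\rho(\hat\theta(W,Z),\theta_{P_Y})\big).$$
Estimators may be randomized. We split (2) as
$$N=U+\nu,\qquad U=J-M,\qquad \nu=\frac{Mk}{n+k}.$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. All $o(1)$ terms tend to zero as $N\to\infty$, uniformly in the other parameters.

**Why the tasks are distinct.** The risk displayed by Lucas et al. permits repeated tasks. That version equals the i.i.d. minimax risk with $k$ samples, since fixing the training tasks makes $W$ independent of the novel task. Their lower-bound proofs use only distinct tasks from a finite set, so they in fact bound $R^*(\mathcal J)$. This is the quantity for which dependence on $M$ and $n$ is a real question. Every lower bound on it also applies to their displayed risk.

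**An example on a line.** Take $M=J-1$ and the tasks $\mathcal N(t\Delta/M,\sigma^2)$ for $t=0,\dots,M$. Compare holding out the left endpoint with holding out the right one. We can pass from one case to the other by moving every training task a distance $\Delta/M$. The KL divergence between the two data distributions is then
$$\frac{\Delta^2}{2\sigma^2}\Big(k+\frac nM\Big).$$
Exchanging the endpoints directly would give $k+n$ in place of $k+n/M$. The intermediate tasks therefore reduce the value of the training data by a factor $M$.

## 4 Information theoretic bounds for arbitrary environments

We first extend the example to a general lower bound. We then give an upper bound that holds for every environment. Proofs are in Appendices B and C.

**Theorem 1 (Path packing lower bound).** *Let $K,T\ge1$ with $KT\le M$. Suppose $\mathcal J$ contains $KT+1$ distinct tasks $Q_0$ and $Q_{a,t}$, for $a\in[K]$ and $t\in[T]$. Write $Q_{a,0}=Q_0$ and $Q_a=Q_{a,T}$. Assume that the parameters of $Q_0,\dots,Q_K$ are $2\delta$-separated and that, for each $a\in[K]$,*
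$$D_{\rm KL}(Q_a\|Q_0)\le\alpha,\qquad \sum_{t=1}^T D_{\rm KL}(Q_{a,t-1}\|Q_{a,t})\le\beta .$$
*If $k\alpha+n\beta\le\frac12\log(K+1)$, then $R^*(\mathcal J)\ge\psi(\delta)/4$.*

For Gaussian tasks on straight paths, $\beta=\alpha/T$. Paths with about $1+n/k$ tasks thus make the training data no more useful than the novel data. The environment has room for about $\nu$ such paths, which explains the term $\nu$ in $N$.

### 4.1 A matching upper bound

The quantity $I(Y;Z\mid W)$ is the least expected excess log loss in predicting the novel samples from the training data. It is trivially at most $\log J$.

**Theorem 2 (Remaining information).** *For every environment and every prior on assignments,*
$$I(Y;Z\mid W)\le\log N+C\log(1+\log N).$$

No bound on dimension, likelihood ratios or divergences is assumed. The right side is always $O(\log N)$, including when $N$ is close to one.

The proof rests on a dichotomy. In a sparsely populated Hellinger ball, counting the training tasks reveals whether one is missing. Densely populated balls may hide a missing task, but only few of them can be disjoint. We choose a suitable scale for each task and then combine the scales.

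**Corollary 1 (Worst-case information and density estimation).** *The supremum of $I(Y;Z\mid W)$ over $J$-task environments and priors has order $\log N$, and equals $(1+o(1))\log N$. For estimating $P_Y$ in squared Hellinger distance,*
$$\sup_{|\mathcal J|=J}R^*(\mathcal J)\asymp\min\Big\{1,\frac{\log N}{k}\Big\}.$$

### 4.2 Comparison to local packing

Consider Gaussian tasks under squared error with $M=J-1$. The local packing bound of Lucas et al. requires all tasks to be $2\delta$-separated and within KL divergence $\alpha$ of each other. It is positive only if $(n+k)\alpha<\log_2J$. Since $\alpha\ge2\delta^2/\sigma^2$, it never exceeds $C\sigma^2\log J/(n+k)$. Their bound for partially observed environments does not apply when $M=J-1$.

At $n=Jk$, the example of Section 3 already has risk of order $\sigma^2/k$. This is larger by a factor of order $J/\log J$.

## 5 Analysis of meta linear regression

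An environment is now a set of $J$ vectors $\theta_1,\dots,\theta_J\in\mathbb R^d$. For $i\le M+1$ we observe
$$\mathbf y_i=X_i\theta_{\pi_i}+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2I).$$
The design $X_i\in\mathbb R^{n_i\times d}$ is known and does not depend on $\pi$. Here $n_i=n$ for $i\le M$ and $n_{M+1}=k$. The eigenvalues of $X_i^\top X_i/n_i$ lie in $[s^2,\gamma^2]$, and only the upper bound needs $s>0$.

The loss is $\|\hat\theta-\theta_Y\|^2$. For $0<b\le\infty$, let $\mathcal R(b)$ be the supremum of the minimax risk over environments in the ball of radius $b$. Both theorems below also hold, with $s=\gamma=1$, in the *mean model* $P_j=\mathcal N(\theta_j,\sigma^2I_d)$.

### 5.1 Minimax lower bounds

**Theorem 3 (Regression lower bound).** *For all parameter values,*
$$\mathcal R(b)\ge c\min\Big\{b^2,\ \frac{\sigma^2}{\gamma^2k}\min\{d,\log N\}\Big\}.$$
*Moreover,*
$$\mathcal R(\infty)\ge(1-o(1))\,\frac{\sigma^2d}{\gamma^2k}\big(1-N^{-2/d}\big).$$

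### 5.2 Minimax upper bounds

**Theorem 4 (Regression upper bound).** *For all parameter values,*
$$\mathcal R(b)\le\min\Big\{b^2,\ \Big(1+C\,\frac{\log(1+\log N)}{\log N}\Big)\frac{\sigma^2d}{s^2k}\big(1-N^{-2/d}\big)\Big\}.$$

The prefactor is at most $1+C$, and $d(1-N^{-2/d})\asymp\min\{d,\log N\}$. The two theorems therefore match up to a constant times $\gamma^2/s^2$. For orthogonal designs ($s=\gamma=1$) they give
$$\mathcal R(\infty)\asymp\frac{\sigma^2}{k}\min\{d,\log N\},\qquad \mathcal R(\infty)=(1+o(1))\,\frac{\sigma^2d}{k}\big(1-N^{-2/d}\big).$$

### 5.3 Asymptotic behavior of the risk

Take orthogonal designs with $J=2^d$, $M=J-1$, $b=1$ and $k\ge d\sigma^2$. The table gives orders of magnitude in units of $\sigma^2/k$.

| Samples per training task $n$ | Bound (1) | Worst-case risk |
|---|---|---|
| $k$ | $d$ | $d$ |
| $2^{d/2}k$ | $d\,2^{-d/2}$ | $d$ |
| $2^dk$ | $d\,2^{-d}$ | $1$ |
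| $4^dk$ | $d\,4^{-d}$ | $2^{-d}$ |

The sharp constant shows how slowly the risk falls. Let $M=J-1$ and $n=J^\zeta k$ with $\zeta\in[0,1)$ fixed. If $J\to\infty$ and $d/\log J\to\infty$, then
$$\mathcal R(\infty)\sim 2(1-\zeta)\,\frac{\sigma^2\log J}{k}.$$
Halving the risk thus takes $J^{1/2+o(1)}k$ samples from every training task.

Lucas et al. also consider *pooled* sampling, where $W$ consists of $Mn$ independent draws from the uniform mixture of the training tasks. Their lower bounds have the same order under both schemes. The true risks do not.

**Proposition 1 (Pooled sampling).** *In the mean model with $M=J-1$ and pooled sampling, some environment has minimax risk at least*
$$c\,\sigma^2\min\Big\{1,\frac{\min\{d,\log J\}}{k+n/M}\Big\}.$$

For $d\ge\log J$ and $n\ge M\max\{k,\log J\}$, this has order $\sigma^2M\log J/n$. With samples grouped by task, Theorem 4 gives $O(\sigma^2M/n)$ in every environment.

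## 6 Conclusion

We have determined how much a meta-learner can be guaranteed to gain by ruling out its training tasks. The local packing bound can be raised by a factor exponential in the dimension. Our upper bounds show that no further improvement in order is possible in terms of $d,J,M,n,k$.

The results concern the hardest known environment of a given size, and structured environments can be much easier. Our upper bounds are attained by Bayes rules for least favorable priors, which we do not show how to compute efficiently. We also leave open whether the second term of Theorem 2 can be replaced by a constant for large $N$.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\mathcal U$ | the unobserved tasks $[J]\setminus\{\pi_1,\dots,\pi_M\}$, so $Y\in\mathcal U$ |
| $U,\ \nu,\ N$ | $J-M$, $\ Mk/(n+k)$, and their sum |
| $h^2(P,Q)$ | $\int(\sqrt{dP}-\sqrt{dQ})^2$, which lies in $[0,2]$ |
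| $h(i,j)$ | the metric $h(P_i,P_j)$ on $[J]$ |
| $B(x,r)$ | the ball $\{j\in[J]:h(x,j)\le r\}$ |
| $H,\ I$ | Shannon entropy and mutual information |

## Appendix B: Lower bound proofs

We use a simple case of the testing bound of Birgé (2005).

**Lemma 1 (Testing).** *Let $\mathbb P_0,\dots,\mathbb P_K$, with $K\ge1$, be data distributions whose target parameters $\vartheta_0,\dots,\vartheta_K$ are $2\delta$-separated. If $D_{\rm KL}(\mathbb P_a\|\mathbb P_0)\le\frac12\log(K+1)$ for all $a$, then the minimax risk is at least $\psi(\delta)/4$.*

*Proof.* The events $F_a=\{\rho(\hat\theta,\vartheta_a)<\delta\}$ are disjoint. Suppose $\mathbb P_a(F_a)>3/4$ for every $a$. Then some $a\ge1$ has $\mathbb P_0(F_a)<1/(4K)$. Data processing gives
$$D_{\rm KL}(\mathbb P_a\|\mathbb P_0)\ge\tfrac34\log(3K)-\tfrac14\log4>\tfrac12\log(2K),$$
which contradicts the hypothesis. ∎

### B.1 Proof of Theorem 1

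Index $KT$ of the training positions by $[K]\times[T]$. There are $J-KT-1\ge M-KT$ tasks off the paths, so we can fill the other positions with fixed distinct tasks from among them.

Assignment $0$ puts $Q_{j,t}$ in position $(j,t)$ and has novel task $Q_0$. Assignment $a\ge1$ differs in that position $(a,t)$ holds $Q_{a,t-1}$ for every $t$, and the novel task is $Q_a$. All these assignments are injective, and
$$D_{\rm KL}(\mathbb P_a\|\mathbb P_0)=kD_{\rm KL}(Q_a\|Q_0)+n\sum_tD_{\rm KL}(Q_{a,t-1}\|Q_{a,t})\le k\alpha+n\beta .$$
Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 3

Given $\bar z\sim\mathcal N(\theta,\sigma^2I/(\gamma^2n_i))$, we can simulate $\mathbf y_i$ by adding independent Gaussian noise of covariance $\sigma^2(I-X_iX_i^\top/(\gamma^2n_i))$ to $X_i\bar z$. Regression is therefore at least as hard as the mean model with noise level $\sigma/\gamma$. It suffices to treat the mean model.

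**The bound for all parameter values.** Fix $0<\varrho\le b$. In the open ball of radius $\varrho$, take a maximal set that contains $0$ and has pairwise distances greater than $\varrho/2$. Comparing volumes shows that it has at least $2^d$ points. For any $1\le K\le2^d-1$ we may thus choose such points $v_0=0,v_1,\dots,v_K$.

For any $T$, a small perturbation of $v_1,\dots,v_K$ makes the points $tv_a/T$, for $a\in[K]$ and $t\in[T]$, distinct and preserves the strict inequalities. In each construction below, we add arbitrary points of the ball to reach $J$ tasks.

First take $K=\min\{\lceil\nu\rceil,2^d-1\}\le M$ and $T=\lfloor M/K\rfloor\ge M/(2K)$. Give $Q_{a,t}$ mean $tv_a/T$. Theorem 1 applies with $\delta=\varrho/4$, $\alpha=\varrho^2/(2\sigma^2)$ and $\beta=\alpha/T$. Since $n/M\le k/\nu$, we have $k+n/T\le3k\lceil\nu\rceil/\nu$. We may therefore choose
$$\varrho^2=\min\Big\{b^2,\ \frac{\sigma^2}{3k}\cdot\frac{\nu}{\lceil\nu\rceil}\log(K+1)\Big\},$$
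and the risk is at least $\varrho^2/64$. Considering $\nu\le1$ and $\nu>1$ separately shows that
$$\frac{\nu}{\lceil\nu\rceil}\log(K+1)\ge c\min\{d,\log(1+\nu)\}.$$

Next, if $U\ge2$, take $K+1=\min\{U,2^d\}$. Use no paths, and train on $M$ fixed tasks other than $v_0,\dots,v_K$. Lemma 1 gives risk at least $\varrho^2/64$ with $\varrho^2=\min\{b^2,\sigma^2\log(K+1)/k\}$.

Since $\log N\le\log U+\log(1+\nu)$, the better of the two constructions proves the first claim.

**The sharp constant.** Rescale so that $\sigma^2=k$. The mean $\bar Z$ of the novel samples then has identity covariance. Fix $\varepsilon\in(0,1)$, take $N$ large, and define $K$ and $p$ by
$$K=\Big\lfloor\frac{N}{\log^2N}\Big\rfloor,\qquad \log(1+p)=\min\Big\{\frac{2(1-\varepsilon)\log N}{d},\ \frac1\varepsilon\Big\}.$$
Because $p\le(1+p)\log(1+p)$,
$$\frac{dp}{1+p}\le2\log N,\qquad dp\le2e^{1/\varepsilon}\log N. \tag{3}$$

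Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,pI)$. The novel parameter is $v_a$, with $a$ uniform on $[K]$. We build the environment in one of two ways. In both, the listed points are almost surely distinct.

*Case $\nu\ge N/2$.* Here $K\le M$. Use the paths $tv_j/T$ with $T=\lfloor M/K\rfloor$, and assignment $a$ from Section B.1. Let $\bar W_{j,t}$ be the sample mean in position $(j,t)$, and set
$$\kappa=\frac{n}{kT}\le\frac{2K}{\nu}\le\frac4{\log^2N},\qquad G_j=\sqrt\kappa\sum_{t=1}^T\Big(\frac{tv_j}{T}-\bar W_{j,t}\Big).$$
Given $a$ and the $v_j$, the vectors $G_j$ are independent with laws $\mathcal N(\sqrt\kappa\,v_j\mathbf 1\{j=a\},I)$. The likelihood of $W$ under assignment $j$, relative to assignment $0$, is $\exp(\sqrt\kappa\langle G_j,v_j\rangle-\kappa\|v_j\|^2/2)$.

*Case $U>N/2$.* Here $K\le U$, so we can train on $M$ fixed tasks other than the $v_j$. Put $\kappa=0$ and let the $G_j$ be independent standard Gaussian vectors.

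In both cases the posterior probability of $a=j$ is proportional to
$$\Lambda_j=\frac{\phi_1(\bar Z-v_j)}{\phi_{1+p}(\bar Z)}\,\exp\Big(\sqrt\kappa\langle G_j,v_j\rangle-\frac\kappa2\|v_j\|^2\Big),$$
where $\phi_t$ is the density of $\mathcal N(0,tI)$.

Let $\bar R$ be the Bayes risk averaged over the $v_j$, so that $\mathcal R(\infty)\ge\bar R$. The Bayes risk is half the expected squared distance between the true parameter and a posterior draw. Write $\mathbb E_1$ for expectation given $a=1$, and put $\Delta=\frac12\|v_1-v_2\|^2$. Given $(\bar Z,v_1,G_1,v_2,G_2)$, each $\Lambda_j$ with $j\ge3$ has mean one. Symmetry and Jensen's inequality give
$$\bar R=(K-1)\,\mathbb E_1\frac{\Delta\Lambda_2}{\sum_j\Lambda_j}\ \ge\ \tilde{\mathbb E}\Big[\Delta\,\frac{K-1}{K-2+\Lambda_1+\Lambda_2}\Big], \tag{4}$$
where $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E_1[\Lambda_2\,\cdot\,]$.

Under this tilted law, $(\bar Z,v_1,G_1)$ keeps its distribution, and $(v_2,G_2)$ is a conditionally independent copy of $(v_1,G_1)$ given $\bar Z$. Hence $\Delta\sim\frac p{1+p}\chi_d^2$, and $\tilde{\mathbb E}\Delta^2\le3(\tilde{\mathbb E}\Delta)^2$.

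We next bound $\Lambda_1$. The logarithm of its first factor is
$$\frac d2\log(1+p)+\frac12\Big(\frac{\|\bar Z\|^2}{1+p}-\|\bar Z-v_1\|^2\Big).$$
This has mean at most $(1-\varepsilon)\log N$ and variance $dp/(1+p)\le2\log N$. The logarithm of the second factor has expected absolute value at most $\kappa dp/2+\sqrt{\kappa dp}$, which tends to zero by (3). By the Chebyshev and Markov inequalities,
$$\tilde{\mathbb P}\big(\max\{\Lambda_1,\Lambda_2\}>N^{1-\varepsilon/2}\big)\le\eta_N,$$
where $\eta_N\to0$ depends only on $N$ and $\varepsilon$. Applying Cauchy–Schwarz on this event, (4) gives
$$\bar R\ge\frac{K-1}{K+2N^{1-\varepsilon/2}}\,\big(1-\sqrt{3\eta_N}\big)\,\frac{dp}{1+p}.$$

The first two factors tend to one. Concavity of $1-e^{-t}$ and the bound $e^{-1/\varepsilon}\le\varepsilon$ give $\frac p{1+p}\ge(1-\varepsilon)(1-N^{-2/d})$. Since $\varepsilon$ was arbitrary, the second claim follows. ∎

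### B.3 Proof of Proposition 1

Use the points $v_0,\dots,v_K$ from the first part of Section B.2, with $K+1=\min\{J,2^d\}$ and $\varrho\le\sigma$. Keep all $J$ tasks in the ball of radius $\varrho$, and write their densities as $p_0,\dots,p_M$.

When task $a$ is novel, the training density is $\bar p_a=\frac1M\sum_{j\ne a}p_j$. We have $\bar p_a-\bar p_0=(p_0-p_a)/M$, and convexity gives $1/\bar p_0\le\frac1M\sum_{j\ne0}1/p_j$. Therefore
$$D_{\rm KL}(\bar p_a\|\bar p_0)\le\frac1{M^2}\max_j\int\frac{(p_0-p_a)^2}{p_j}\le\frac4{M^2}\max_{i,j}\chi^2(p_i\|p_j)\le\frac{4(e^{4\varrho^2/\sigma^2}-1)}{M^2}.$$
The divergence between the full data distributions is thus at most $C\varrho^2(k+n/M)/\sigma^2$. Apply Lemma 1 with $\varrho^2=c\sigma^2\min\{1,\log(K+1)/(k+n/M)\}$. ∎

## Appendix C: Upper bound proofs

### C.1 Standard results

We use the following facts.

1. The function $h^2$ is jointly convex, $h^2\le D_{\rm KL}$, and $h^2(P^k,Q^k)\le kh^2(P,Q)$. The likelihood ratio test between $P^\ell$ and $Q^\ell$ has both error probabilities at most $e^{-\ell h^2(P,Q)/2}$.
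2. If $dP/dQ\le z$, then $D_{\rm KL}(P\|Q)\le(2+\log z)\,h^2(P,Q)$ (Birgé and Massart, 1998).
3. If changing one of $q$ independent arguments changes $g$ by at most $z$, then $\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le qz^2\lambda^2/8$ for all real $\lambda$ (McDiarmid, 1989).
4. With finitely many assignments, the minimax risk equals the supremum of the Bayes risks (Ferguson, 1967).
5. Let $V=\theta+\sqrt v\,\xi$, where $\theta\in\mathbb R^d$ is finitely supported and $\xi$ is an independent standard Gaussian vector. Let $\mathcal I$ be the trace of the Fisher information of $V$, and $\mathsf h$ its differential entropy. Then $\mathbb E\|\theta-\mathbb E[\theta\mid V]\|^2=vd-v^2\mathcal I$ (Brown, 1971). Also $\mathcal I\,e^{2\mathsf h/d}\ge2\pi ed$ (Stam's inequality; see Dembo et al., 1991).

**Lemma 2 (Contraction).** *Let $A$ take finitely many values. If the laws $Q_a$ of $Z$ given $A=a$ have pairwise squared Hellinger distances at most $\eta$, then $I(A;Z)\le3\eta H(A)$.*

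*Proof.* Let $w_a=\mathbb P(A=a)$ and $\bar Q=\sum_aw_aQ_a$. Then $dQ_a/d\bar Q\le1/w_a$, and convexity gives $h^2(Q_a,\bar Q)\le(1-w_a)\eta$. By Fact 2,
$$D_{\rm KL}(Q_a\|\bar Q)\le\eta(1-w_a)\Big(2+\log\frac1{w_a}\Big)\le3\eta\log\frac1{w_a}.$$
Now average over $a$. ∎

**Lemma 3 (Entropy of a rank).** *For an integer random variable $L\ge0$ and any $z>0$,*
$$H(L)\le\frac{\mathbb E\sqrt L}{z}+\log(1+2z^2).$$

*Proof.* Bound $H(L)$ by the cross-entropy against weights proportional to $e^{-\sqrt i/z}$. These weights sum to at most $1+\int_0^\infty e^{-\sqrt t/z}\,dt=1+2z^2$. ∎

### C.2 Evidence that a ball contains an unobserved task

**Lemma 4 (Counting statistic).** *Let $x\in[J]$ and $\delta>0$, and suppose $t=n\delta^2\ge2048\log(2J)$. Put $m=|B(x,3\delta)|$. There is a positive statistic $E_{x,\delta}(W)$ with the following properties under every assignment.*

*(i) If $\mathcal U\cap B(x,3\delta)=\emptyset$, then $\mathbb E\,E_{x,\delta}\le e$.*

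*(ii) If $\mathcal U\cap B(x,2\delta)\ne\emptyset$, then $\mathbb E[1/E_{x,\delta}]\le\exp\big(1-t/(4096m)\big)$.*

*Proof.* Call the tasks in $B(x,2\delta)$ *near* and those outside $B(x,3\delta)$ *far*. Put $\varepsilon=e^{-t/1024}/(4J)$. We first construct a function $g\in[0,1]$ of $n$ samples such that:

- under a near task, $g=1$ with probability at least $1-\varepsilon$;
- under a far task, $g=0$ with probability at least $1-\varepsilon$;
- under any task, $\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le8\lambda^2/t$ for all real $\lambda$.

If there are no far tasks, take $g=1$. Otherwise $\delta^2\le2$. Form $q=\lfloor n/\ell\rfloor$ blocks of $\ell=\lceil6/\delta^2\rceil\le8/\delta^2$ samples, so that $q\ge t/16$.

For near $i$ and far $j$ we have $h(i,j)>\delta$. On one block, the likelihood ratio test between them errs with probability at most $e^{-3}<1/8$. Let $f_{ij}$ be the fraction of blocks on which it chooses $i$. Define
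$$f=\max_{i\text{ near}}\ \min_{j\text{ far}}f_{ij},\qquad g=\min\big\{1,\ (2f-\tfrac12)_+\big\}.$$
By Hoeffding's inequality and a union bound, $f\ge3/4$ under a near task and $f\le1/4$ under a far task, except with probability
$$Je^{-q/32}\le Je^{-t/512}\le\varepsilon .$$
Changing one block changes $g$ by at most $2/q$, so Fact 3 gives the third property.

Let $\mu_j$ be the mean of $g$ under task $j$. Define the deficit
$$S=\sum_{j=1}^J\mu_j-\sum_{i=1}^Mg(W_i).$$
Because the assignment is injective,
$$S=\sum_{j\in\mathcal U}\mu_j+\xi,\qquad \xi=\sum_{i=1}^M\big(\mu_{\pi_i}-g(W_i)\big).$$

Set $\lambda=t/(1024m)$. For a far task, the log moment generating function of the centered $g$ at $\pm\lambda$ is at most $\varepsilon e^\lambda\le1/(4J)$. At most $m$ training tasks are not far. By independence,
$$\log\mathbb Ee^{\pm\lambda\xi}\le\frac{8m\lambda^2}{t}+\frac14=\frac\lambda{128}+\frac14 .$$

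Take $E_{x,\delta}=e^{\lambda(S-1/2)}$. In case (i), $\lambda\sum_{j\in\mathcal U}\mu_j\le\lambda J\varepsilon\le1/4$, so $\log\mathbb E\,E_{x,\delta}\le1/2$. In case (ii), $\sum_{j\in\mathcal U}\mu_j\ge1-\varepsilon$, so $\log\mathbb E[1/E_{x,\delta}]\le1/2-\lambda/4$. ∎

### C.3 Describing the novel task at a given scale

**Lemma 5 (Localization).** *Let $r>0$ and $u=J/(nr^2)$. There is a function $A_r=A_r(Y,W)\in[J]$ that always satisfies $h(A_r,Y)\le3r$ and such that, under every prior,*
$$H(A_r\mid W)\le\log(U+u)+C\log\big(1+\log(U+u)\big)+C. \tag{5}$$
*If $U=1$ and $u\le1$, then also*
$$H(A_r\mid W)\le Cu^2. \tag{6}$$

*Proof.* Put $\tau=nr^2$ and $\bar\tau=(51200\log(2J))^6$.

Suppose first that $\tau<\bar\tau$. Take $A_r=Y$, whose entropy is at most $\log J$. From $J<u\bar\tau\le Cu\sqrt J$ we get $J\le Cu^2$, which gives (6). The same bound on $J$, together with $\log J\le\log u+\log\bar\tau$, gives (5). From now on assume $\tau\ge\bar\tau$.

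*Step 1: a family of scored balls.* For $\ell\ge0$ put
$$r_\ell=5^{-\ell}r,\qquad \tau_\ell=nr_\ell^2,\qquad m_\ell(x)=|B(x,r_\ell)|.$$
Call a level $\ell\ge1$ *admissible* if $\tau_\ell\ge2048\log(2J)$.

At each admissible level, scan $[J]$ in decreasing order of $m_\ell$. Keep a point if it is more than $2r_\ell$ from all points already kept, and call the resulting set $\mathcal C_\ell$. Here and below, ties are broken by a fixed rule. The balls $B(x,r_\ell)$ for $x\in\mathcal C_\ell$ are disjoint, so $\sum_{x\in\mathcal C_\ell}m_\ell(x)\le J$. Moreover, every task $j$ has some $x\in\mathcal C_\ell$ with
$$h(x,j)\le2r_\ell,\qquad m_\ell(x)\ge m_\ell(j). \tag{7}$$

Give each pair $(x,\ell)$ with $x\in\mathcal C_\ell$ the score
$$w(x,\ell)=2^{-\ell}\,m_\ell(x)\,E_{x,r_\ell}(W).$$
Now fix an assignment. Call the pair *null* if $B(x,3r_\ell)\cap\mathcal U=\emptyset$. By Lemma 4(i), the sum $\Sigma$ of the null scores satisfies $\mathbb E\Sigma\le eJ$.

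*Step 2: a ball near the novel task scores highly.* Put $\omega=\max\{1,\tau/J\}$. Let $\ell$ be the first positive integer with
$$m_\ell(Y)\ge\frac{\tau_\ell}{\omega2^\ell}.$$
It exists because $m_\ell\ge1$. Write $y=\omega2^{\ell-1}$. We claim that
$$\frac{\tau_{\ell-1}}{m_{\ell-1}(Y)}\ge y-1,\qquad \tau_{\ell-1}\ge2^{\ell-1}. \tag{8}$$
For $\ell\ge2$, both follow from the minimality of $\ell$. For $\ell=1$, they follow from $m_0\le J$ and $\tau\ge1$.

The second inequality in (8) gives $\tau=25^{\ell-1}\tau_{\ell-1}\le\tau_{\ell-1}^6$. Hence $\tau_\ell\ge\bar\tau^{1/6}/25=2048\log(2J)$, so $\ell$ is admissible.

Choose $x^*\in\mathcal C_\ell$ as in (7) with $j=Y$, and put $w^*=w(x^*,\ell)$. Then $Y\in B(x^*,2r_\ell)$ and $B(x^*,3r_\ell)\subseteq B(Y,r_{\ell-1})$. Lemma 4(ii), (7) and (8) give
$$\mathbb E\frac1{w^*}\le\frac{e\,\omega\,100^\ell}{\tau}\,e^{-(y-1)/102400}\le\frac{100e\,y^7}{\tau}\,e^{-(y-1)/102400}\le\frac{C}{\tau\omega^5}.$$
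The last step uses $y\ge\omega\ge1$.

Let $V$ be the number of null pairs with score at least $w^*$. Then $V\le\Sigma/w^*$, and Cauchy–Schwarz gives
$$\mathbb E\sqrt V\le\sqrt{\mathbb E\Sigma\cdot\mathbb E[1/w^*]}\le C\sqrt u\,\omega^{-5/2}=C\min\{\sqrt u,\ u^3\}. \tag{9}$$

*Step 3: a ranked list.* Scan all pairs in decreasing order of score. Append the center of a pair to a list if it is more than $2r$ from every existing entry. This list depends only on $W$. Let $A_r$ be its first entry within $3r$ of $Y$, and let $L$ be the number of earlier entries.

Consider the list just after $(x^*,\ell)$ has been scanned. It contains a point within $2r$ of $x^*$, and hence within $3r$ of $Y$. So $A_r$ exists and has already appeared.

At that time at most $V$ entries come from null pairs. Every other entry is within $3r/5$ of a member of $\mathcal U$. Entries are more than $2r$ apart, so no two of them are this close to the same member. Therefore $L\le U-1+V$, and (9) gives
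$$\mathbb E\sqrt L\le\sqrt{U-1}+C\min\{\sqrt u,\ u^3\}.$$

This holds for each assignment, and hence under any prior. Since $W$ and $L$ determine $A_r$, we have $H(A_r\mid W)\le H(L)$. Lemma 3 with $z=\sqrt{U+u}$ gives (5). When $U=1$ and $u\le1$, taking $z=u$ gives (6). ∎

### C.4 Proof of Theorem 2

If $n\le k$, then $N\ge(J+1)/2\ge3/2$, and the bound $I(Y;Z\mid W)\le\log J\le\log N+\log2$ suffices. Assume $n>k$.

For a starting radius $r_0$, put $r_i=2^{-i}r_0$, $A_i=A_{r_i}$ and $u_i=J/(nr_i^2)$. The tasks are distinct, so $A_i=Y$ for all large $i$. Each $A_i$ is a function of $(Y,W)$. The chain rule therefore gives
$$I(Y;Z\mid W)=\sum_{i\ge0}I(A_i;Z\mid W,A_0,\dots,A_{i-1}).$$

Given $(Y,W)$, the law of $Z$ is $P_Y^k$. So for $i\ge1$, its law given $(W,A_0,\dots,A_i)$ is a mixture of the $P_j^k$ with $j\in B(A_{i-1},3r_{i-1})$. By Fact 1, any two such mixtures have squared Hellinger distance at most $k(6r_{i-1})^2=144kr_i^2$. Lemma 2 gives
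$$I(Y;Z\mid W)\le H(A_0\mid W)+432\sum_{i\ge1}kr_i^2\,H(A_i\mid W). \tag{10}$$

*Case $N\ge2$.* Put $\Gamma=1+\log N$ and $r_0^2=1/(k\Gamma)$. Since $N\ge Jk/(n+k)\ge Jk/(2n)$, we have $U+u_i\le3\cdot4^i\,\Gamma N$. By (5), and since $\Gamma\ge1+\log2$,
$$H(A_0\mid W)\le\log N+C\log\Gamma,\qquad H(A_i\mid W)\le C(\Gamma+i).$$
As $kr_i^2=4^{-i}/\Gamma$, the sum in (10) is at most $C$. This proves the claim.

*Case $N<2$.* Now $U=1$ and $J\le2M$, so $Jk/n\le4\nu=4(N-1)$. Together, (5) and (6) give $H(A_i\mid W)\le C\min\{u_i^2,\sqrt{u_i}\}$. Also $kr_i^2=Jk/(nu_i)$. The sum in (10) is therefore at most
$$C\,\frac{Jk}{n}\sum_{i\ge1}\min\{u_i,\ u_i^{-1/2}\}\le C(N-1),$$
because the $u_i$ form a geometric sequence with ratio $4$. Letting $r_0\to\infty$ sends $H(A_0\mid W)$ to zero. Finally, $N-1\le C\log(1+\log N)$ for $1<N<2$. ∎

### C.5 Proof of Theorem 4

The zero estimator has risk at most $b^2$. For the other bound, add independent Gaussian noise of covariance $\sigma^2\big(I/(s^2n_i)-(X_i^\top X_i)^{-1}\big)$ to each least squares estimate. This produces the sample means, which are sufficient statistics, of the mean model with noise level $\sigma/s$. It suffices to treat the mean model.

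Fix a prior and define $F(t)=d(1-e^{-2t/d})$. Condition on $W=w$ and write $I_w=I(Y;Z\mid W=w)$. The sample mean $\bar Z$ then has differential entropy $I_w+\frac d2\log(2\pi e\sigma^2/k)$. Fact 5, with $v=\sigma^2/k$, bounds the conditional Bayes risk by $\sigma^2F(I_w)/k$.

Since $F$ is concave, averaging over $w$ and applying Fact 4 gives
$$R^*(\mathcal J)\le\frac{\sigma^2}{k}\,\sup_{\text{priors}}F\big(I(Y;Z\mid W)\big). \tag{11}$$
The function $F$ is increasing, and $F(\lambda t)\le\lambda F(t)$ for $\lambda\ge1$. Theorem 2 completes the proof. ∎

### C.6 Proof of Corollary 1

The upper bound on the information is Theorem 2. For the lower bound, (11) and $F(t)\le2t$ show that the supremum of the information is at least $k\mathcal R(\infty)/(2\sigma^2)$, for the mean model in any dimension. Apply both parts of Theorem 3 and let $d\to\infty$, so that $d(1-N^{-2/d})\to2\log N$.

For density estimation, fix a prior. Let $\hat P_t$ be the conditional law of the $(t+1)$th novel sample given $W$ and the first $t$ novel samples. By Fact 1 and the chain rule,
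$$\sum_{t=0}^{k-1}\mathbb E\,h^2(P_Y,\hat P_t)\le\sum_{t=0}^{k-1}\mathbb E\,D_{\rm KL}(P_Y\|\hat P_t)=I(Y;Z\mid W)\le C\log N.$$
Some $\hat P_t$ therefore has average risk at most $C\log N/k$. Fact 4 and $h^2\le2$ give the upper bound.

For the lower bound, take the mean model with $\sigma=b=1$ and $d\ge\log N$. In this model,
$$h^2(P_i,P_j)=2\big(1-e^{-\|\theta_i-\theta_j\|^2/8}\big)\ge c\,\|\theta_i-\theta_j\|^2.$$
Rounding a density estimate to the nearest task at most doubles its Hellinger error. The worst-case Hellinger risk is thus at least $c\,\mathcal R(1)$, and Theorem 3 gives the claim. ∎
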